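# Local Access Telecommunication Network Design in $O(nH(m+\min\{n^{1/2},H^{1/3}\}))$ Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the Local Access Telecommunication Network (LATN) Design problem: a tree with $n$ customers and integer demands is to be divided into subtrees, each served by one concentrator, under fixed-plus-linear cable costs. There are $m$ concentrator types, and the largest capacity is $H$. Cho solved the problem in $O(n^2H)$ time, and Flippo, Kolen, Koster and van de Leensel solved it in $O(nH^2)$ time. We give a deterministic exact algorithm that uses $O(nH(m+\min\{n^{1/2},H^{1/3}\}))$ arithmetic operations and $O(nH)$ space. For a fixed number of types, the two earlier bounds thus drop to $O(n^{3/2}H)$ and $O(nH^{4/3})$. With other parameters, the same algorithm takes $O(nH\min\{n,H^{1/2}\})$ time for any number of types. The algorithm postpones the expensive concentrator locations and later evaluates them together through lower envelopes of lines.

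## 1 Introduction

A Local Access Telecommunication Network (LATN) joins customers to a switching center, usually along a tree. Traffic can be carried to the center on ordinary cable, or it can be compressed on the way by a concentrator of limited capacity. The LATN Design problem asks for the cheapest combination of cables and concentrators when no cable has yet been laid. The Expansion problem also takes existing cable into account. Balakrishnan *et al.* [2] discuss the models, and Balakrishnan, Magnanti and Wong [3] give a Lagrangian method. Both problems contain the Knapsack Problem, so one looks for good pseudo-polynomial algorithms.

Let $n$ be the number of customers, $m$ the number of concentrator types and $H$ the largest capacity. Cho [4] implemented the Limited Column Generation procedure of Shaw [10] and solved the Design problem in $O(n^2H)$ time. Flippo *et al.* [6] gave a dynamic program with $O(nH^2)$ time and $O(nH)$ space, which also covers the Expansion problem. We know of no better stated bounds for the Design problem.

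The factor $H^2$ is the cost of a $(\min,+)$-convolution, so it can now be reduced by the subquadratic algorithm of Alman and Vassilevska Williams [1] and its successors. Zhou [12] reports the exponent $1.834$, due to Liu, and also the exponent $3/2$, due to Xu, which requires unit-cost operations on unbounded integers.

A single tree knapsack problem can be solved in $O(nH)$ time by the methods of Johnson and Niemi [8] and Cho and Shaw [5]. Kumabe, Maehara and Sin'ya [9] solve it for all rooted subtrees in $O(nH\log n)$ time, by reusing the table of the largest child of each node. We use both ideas. They do not suffice for LATN design, because the cost of a customer depends on its distance from the concentrator. Every possible location therefore defines a different knapsack problem, and Cho's algorithm spends $O(nH)$ time on each.

The main result of this paper (Theorem 2) is that the Design problem can be solved in $O(nH)$ space and

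$$O\Big(nH\cdot\min\big\{\,m+n^{1/2},\ \ m+H^{1/3},\ \ H^{1/2},\ \ n\,\big\}\Big)$$

time. The table compares this with the earlier bounds. The experiments in [4] have $m=3$.

| Earlier bound | This paper, fixed $m$ | This paper, any $m$ |
|---|---|---|
| $O(n^2H)$ [4] | $O(n^{3/2}H)$ | $O(n^{3/2}H+nH\min\{m,n\})$ |
| $O(nH^2)$ [6] | $O(nH^{4/3})$ | $O(nH^{3/2})$ |

The new bound is never worse than either earlier one. It is $o(n^2H)$ whenever $m=o(n)$ or $H=o(n^2)$, and it coincides with Cho's bound when both $m\ge n$ and $H\ge n^2$. We use no fast convolution algorithm, yet for fixed $m$ the exponent $4/3$ is below both convolution exponents above. Moreover, for fixed $m$, any convolution exponent $\rho>1$ yields time $O(nH^{(1+\rho)/2})$ in place of $O(nH^\rho)$ (Corollary 4.1).

Section 2 states the model, and Section 3 derives the recursion and a decomposition of the tree. Section 4 contains the algorithm and the main theorem. The subproblems it calls are solved in Section 5, and Section 6 recovers an optimal design.

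## 2 Problem Description

The network is a tree on the nodes $0,1,\dots,n$, rooted at the switching center $0$. We write $p_v$ for the parent of $v$, $T(v)$ for the set consisting of $v$ and its descendants, and $P[i,j]$ for the path from $i$ to $j$. A *subtree* is a connected set of nodes, and its *top* is its node nearest the root. Node $j$ has an integer demand $0\le d_j\le H$, and $d(S)=\sum_{j\in S}d_j$.

Each edge $\{u,v\}$ gives two arcs. Arc $(u,v)$ has a fixed cost $F_{uv}\in\mathbb R\cup\{\infty\}$ and a cost $c_{uv}\in\mathbb R$ per circuit. Let $\ell(i,j)$ be the sum of the costs $c_{uv}$ along $P[i,j]$, directed from $i$ to $j$. The cost of connecting $j$ to a concentrator at $i$ is

$$w(i,j)=F_{j'j}+d_j\,\ell(i,j)\quad(j\ne i),\qquad w(i,i)=0,$$

where $j'$ precedes $j$ on $P[i,j]$.

A concentrator at $i$ with load $h$ costs $g_i(h)$. We assume that $\{0,\dots,H\}$ is divided into at most $m$ given intervals, on each of which $g_i$ is affine or identically $\infty$. The intervals may depend on $i$.

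Under the usual assumptions of one-level compression, non-bifurcated routing and contiguity, the nodes served by one concentrator form a subtree containing it. The *LATN Design problem* is therefore to partition the nodes into subtrees $S$ with $d(S)\le H$, and to choose a *center* $i\in S$ for each, minimizing the sum of the costs

$$g_i(d(S))+\sum_{j\in S}w(i,j). \tag{2.1}$$

This includes the formulation in [4, Section 3]. There the capacities are $h^1<\dots<h^m=H$, and $g_i(h)=\hat c_ih+\hat F_i^t$ for the least $t$ with $h\le h^t$. The rule that node $0$ is the center of its own part is expressed by $F_{j0}=\infty$ for its children $j$.

As in [4], time is measured in arithmetic operations and comparisons, and space in stored numbers.

We first make the tree binary. If $v$ has more than two children, join $v$ to them by a binary tree whose other nodes are new *auxiliary* nodes. An auxiliary node has demand $0$ and $g\equiv\infty$, and the edge to its parent has zero costs. The edge above an original node keeps its costs.

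Call a partition *admissible* if no part has an auxiliary top. In such a partition, the auxiliary nodes created for $v$ lie in the part of $v$. Contracting them gives a cost-preserving correspondence with the finite-cost solutions of the original problem. From now on the tree is binary and has $N\le 2n+2$ nodes.

Let $z_v$ be the least cost of an admissible partition of $T(v)$. Thus $z_v=\infty$ for auxiliary $v$, and the optimal value is $z_0$.

## 3 Tree Partitioning Recursion and Decomposition of the Tree

A *table* is a function $f:\{0,\dots,H\}\to\mathbb R\cup\{\infty\}$. Let $e_d$ be the table that is $0$ at $d$ and $\infty$ elsewhere. We write $\wedge$ for the entrywise minimum, and a constant added to a table is added to every entry. For tables $f,\varphi$ and a real number $\lambda$, define

$$(f*\varphi)(h)=\min_{0\le x\le h}\{f(h-x)+\varphi(x)\},$$

$$(f\circ\varphi)(h)=\min_{0\le x\le H-h}\{f(h+x)+\varphi(x)\},$$

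$$f^\lambda(h)=f(h)+\lambda h.$$

The product $*$ is associative and commutative. Both products distribute over $\wedge$ in each argument, and $f*e_0=f\circ e_0=f$. Substitution in the definitions gives

$$(f\circ\varphi)\circ\psi=f\circ(\varphi*\psi),\qquad (f*\varphi)^\lambda=f^\lambda*\varphi^\lambda,\qquad f^\lambda\circ\varphi=(f\circ\varphi^\lambda)^\lambda. \tag{3.1}$$

A general product takes $O(H^2)$ time. A product whose second argument is $e_d^\lambda$ is a shift and takes $O(H)$ time.

When a node $v$ is under discussion, $a$ and $b$ denote its children, ordered so that $|T(a)|\ge|T(b)|$. Following Sleator and Tarjan [11], we call $a$ *heavy* and $b$ *light*. A missing child has an empty subtree. Put

$$X_v=\{v\}\cup T(b).$$

**Service from above.** Let $v\ne0$ and $p=p_v$. Consider the sets $S$ with $d(S)=h$ that are either empty or a subtree with top $v$. Let $A_v(h)$ be the minimum, over these sets, of $\sum_{j\in S}w(p,j)$ plus the least cost of an admissible partition of $T(v)\setminus S$. For a missing child, put $A=e_0$.

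For $i\notin T(v)$ and $j\in T(v)$ we have $w(i,j)=w(p,j)+d_j\ell(i,p)$. Hence the corresponding table for service from the center $i$ is $A_v^{\ell(i,p)}$.

If $S$ is empty, the cost is $z_v$. Otherwise $S$ contains $v$, and its intersections with $T(a)$ and $T(b)$ can be chosen independently. Therefore

$$A_v=(z_v+e_0)\wedge\big(F_{pv}+D_v^{c_{pv}}\big),\qquad\text{where}\quad D_v=A_a*Q_v,\quad Q_v=e_{d_v}*A_b. \tag{3.2}$$

We define $D_v$ and $Q_v$ by the same formulas at the root.

**Service from within.** Let $X$ be $T(v)$ or $X_v$, and let $i\in X$. Define $K_X^i$ to be the $*$-product of the tables

$$w(i,j)+e_{d_j}\quad(j\in P[i,v])\qquad\text{and}\qquad A_u^{\ell(i,p_u)}\quad(u\in X\setminus P[i,v],\ p_u\in P[i,v]). \tag{3.3}$$

A part with top $v$ and center $i$ consists of $P[i,v]$ and independent choices in the subtrees hanging from this path. So $K_X^i(x)$ is the least cost of $X$ when this part has demand $x$, not counting the concentrator at $i$. Put

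$$U_v=\bigwedge_{i\in T(v)}\big(g_i\circ K^i_{T(v)}\big)^{\ell(i,v)},\qquad W_v=\bigwedge_{i\in X_v}\big(g_i\circ K^i_{X_v}\big)^{\ell(i,v)}. \tag{3.4}$$

The entries $U_v(h)$ and $W_v(h)$ are the least costs of $T(v)$ and $X_v$ when the concentrator serving $v$ must also deliver $h$ further circuits at $v$. In particular,

$$z_v=U_v(0)\quad\text{for every original node }v. \tag{3.5}$$

For a child $u$ of $v$, put $V_u=F_{uv}+U_u^{c_{uv}}$. For a missing child, put $U=V\equiv\infty$. The following recursion is of the kind used by Flippo *et al.* [6]. We prove it in the form we need.

**Lemma 3.1.** *For every node $v$,*

$$W_v=(g_v\circ Q_v)\wedge(V_b\circ e_{d_v}),\qquad U_v=(V_a\circ Q_v)\wedge(W_v\circ A_a). \tag{3.6}$$

Proof: Write $\lambda=\ell(i,v)$. If $i\in T(a)$, then $\lambda=\ell(i,a)+c_{av}$, and (3.3) gives $K^i_{T(v)}=F_{av}+K^i_{T(a)}*Q_v^\lambda$. By (3.1),

$$\big(g_i\circ K^i_{T(v)}\big)^\lambda=\Big(F_{av}+\big(g_i\circ K^i_{T(a)}\big)^\lambda\Big)\circ Q_v.$$

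The minimum over $i\in T(a)$ is $V_a\circ Q_v$. If $i\in X_v$, then $K^i_{T(v)}=K^i_{X_v}*A_a^\lambda$, and the same calculation shows that these centers contribute $W_v\circ A_a$. This proves the formula for $U_v$.

The formula for $W_v$ follows in the same way from $K^v_{X_v}=Q_v$ and from $K^i_{X_v}=F_{bv}+K^i_{T(b)}*e_{d_v}^\lambda$ for $i\in T(b)$. □

The expensive term in (3.6) is $W_v\circ A_a$, in which a center in $X_v$ serves customers on the heavy side. We shall evaluate it in different ways according to the size of $X_v$, using the following standard count.

**Lemma 3.2.** *For every integer $k\ge0$, at most $2N/(k+1)$ nodes $v$ have $|X_v|>k$.*

Proof: This is clear for $k=0$, so let $k\ge1$. The nodes $u$ with $|T(u)|\ge k$, if there are any, form a rooted tree. Its leaves have disjoint sets $T(u)$, so there are at most $N/k$ leaves. A node with $|X_v|>k$ has two children in this tree, and there are fewer such nodes than leaves. □

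Next we cut the tree into pieces of bounded size, in the manner of Frederickson [7]. Fix an integer $B\ge1$, and call $v$ *large* if $|T(v)|>B$. Working upward from the leaves, let $R_v$ be the union of $\{v\}$ and the sets $R_u$ of its unmarked children $u$. *Mark* $v$ if $|R_v|>B$ or if its light child is large.

**Lemma 3.3.**

*(i) Every marked node is large, and there are $O(N/B)$ marked nodes.*

*(ii) If $v$ is unmarked, then $b$ is not large, $X_v\subseteq R_v$, and $|R_v|\le B$.*

*(iii) If $v$ is unmarked and large, then $a$ is large, and descending from $v$ through heavy children leads to a first marked node $o(v)$. Moreover, $R_v=T(v)\setminus T(o(v))$.*

Proof: Either marking condition makes $v$ large. The sets $R_v$ of marked nodes are disjoint, so at most $N/B$ of them have more than $B$ elements. Lemma 3.2 bounds the number of nodes with a large light child. This proves (i).

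By (i), if $u$ is not large, then $T(u)$ has no marked node and $R_u=T(u)$. Together with the marking rule, this gives (ii).

Let $v$ be unmarked and large. If $a$ were not large, we would have $R_v=T(v)$, and $v$ would be marked. So $a$ is large. If $a$ is marked, then $o(v)=a$ and $R_v=X_v$. Otherwise, by induction, $o(v)=o(a)$ and $R_v=X_v\cup R_a=T(v)\setminus T(o(v))$. □

## 4 Computing the Optimal Subtree Costs

We process children before parents. At a node $v$, the values $z_u$ of all proper descendants are therefore known. Under this condition, Theorem 3 in Section 5 provides the following procedures, in which $f$ is any table and $\lambda$ any real number.

- **Sweep** computes $f*A_u^\lambda$ or $f\circ A_u^\lambda$, for a proper descendant $u$ of $v$, in $O(|T(u)|H)$ time. It computes $f*Q_v^\lambda$ or $f\circ Q_v^\lambda$ in $O(|X_v|H)$ time.

- **Enumerate** computes $W_v\circ f$ in $O(|X_v|(|X_v|+m)H)$ time.

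- **Defer** applies to an unmarked large node $v$. Given $W_v$, it finds in $O(BH)$ time two tables $f',f$ and a number $\lambda$ such that $W_v\circ A_a=f'\wedge\big(f\circ A_{o(v)}^\lambda\big)$.

- **Merge** takes a table $A$ and a list $L$ of $r$ triples $(f,\lambda,\mu)$. It computes $\bigwedge_{(f,\lambda,\mu)\in L}(f\circ A^\lambda)^\mu$ in $O(H^2+rH+r^2)$ time.

Merge pays the term $H^2$ once for the whole list. To exploit this, we do not write out every table $U_v$. We keep a table $E_v$ and a list $L_v$ of postponed triples such that

$$U_v=E_v\wedge\bigwedge_{(f,\lambda,\mu)\in L_v}\big(f\circ A_{o(v)}^\lambda\big)^\mu. \tag{4.1}$$

The list is empty unless $v$ is unmarked and large. For a missing child, $E\equiv\infty$, the list is empty, and the arc costs are zero.

The value $z_v$ is needed at the parent of $v$ and cannot be postponed. However, it is a single entry of (4.1), and it costs only $O(H)$ time per triple:

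$$U_v(0)=\min\Big\{E_v(0),\ \min_{(f,\lambda,\mu)\in L_v}\ \min_{0\le x\le H}\big(f(x)+A_{o(v)}(x)+\lambda x\big)\Big\}. \tag{4.2}$$

The algorithm has two integer parameters, $B\ge1$ and $0\le s\le B$.

**Algorithm 1. Decomposition$(s,B)$.** Mark the nodes as in Section 3. Then perform the following steps for each node $v$, children before parents.

1. If $v$ is marked, obtain $U_a$ and $U_b$ from (4.1), calling Merge for each nonempty list. Compute $Q_v,D_v,W_v,U_v$ from (3.2) and (3.6) by general products. Set $E_v:=U_v$ and $L_v:=\emptyset$, and go to Step 5.

2. Using Sweep, compute
$$D_v:=A_a*Q_v,\qquad E_v:=(F_{av}+E_a^{c_{av}})\circ Q_v,$$
$$W_v:=(g_v\circ Q_v)\wedge\big((F_{bv}+E_b^{c_{bv}})\circ e_{d_v}\big).$$

3. Using Sweep, form $L_v$ from $L_a$ by replacing each triple $(f,\lambda,\mu)$ with
$$\big(F_{av}+f\circ Q_v^{\mu'},\ \lambda,\ \mu'\big),\qquad\text{where }\mu'=\mu+c_{av}.$$

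4. Account for $W_v\circ A_a$ by the first rule that applies.
   - (a) If $|X_v|\le s<|T(v)|$, set $E_v:=E_v\wedge(W_v\circ A_a)$, using Enumerate.
   - (b) If $v$ is not large, make the same assignment using Sweep.
   - (c) Otherwise obtain $(f',f,\lambda)$ from Defer, set $E_v:=E_v\wedge f'$, and add $(f,\lambda,0)$ to $L_v$.

5. Set $z_v:=\infty$ if $v$ is auxiliary, and otherwise set $z_v:=U_v(0)$ by (4.2). If $v\ne0$, compute and store $A_v$ by (3.2).

**Theorem 1.** *Algorithm 1 computes all values $z_v$ and tables $A_v$ in time*

$$O\Big(NH\Big(s+m+\frac{B}{s+1}+\frac HB\Big)\Big). \tag{4.3}$$

*The term $m$ can be omitted if $s=0$, and the term $H/B$ can be omitted if $B\ge N$.*

Proof: *Correctness.* We prove (4.1) by induction. At a marked node it follows from Lemma 3.1.

Let $v$ be unmarked. Its light child is not large, so $E_b=U_b$, and Step 2 computes $W_v$ correctly. If $L_a$ is nonempty, then $a$ is unmarked and large. In that case $v$ is large and $o(v)=o(a)$, and we call this node $o$. For each triple in $L_a$, (3.1) and the commutativity of $*$ give

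$$\Big(F_{av}+(f\circ A_o^\lambda)^{\mu'}\Big)\circ Q_v
=F_{av}+\Big(f\circ\big(A_o^\lambda*Q_v^{\mu'}\big)\Big)^{\mu'}
=\Big(\big(F_{av}+f\circ Q_v^{\mu'}\big)\circ A_o^\lambda\Big)^{\mu'}.$$

Thus after Step 3 the right side of (4.1) equals $V_a\circ Q_v$. Step 4 takes its minimum with $W_v\circ A_a$, which gives $U_v$ by Lemma 3.1. New triples are created only at unmarked large nodes. Step 5 is correct by (3.5) and (3.2).

*Time at unmarked nodes.* For now we leave out the work on triples in Steps 3 and 5. Every unmarked node is of exactly one of three kinds.

1. Suppose $|T(v)|\le s$. Since $s\le B$, rule (b) applies, and the node costs $O(sH)$. The total is $O(NsH)$.

2. Suppose $|X_v|\le s<|T(v)|$. The node costs $O(|X_v|(s+m)H)$. The sets $X_v$ of these nodes are pairwise disjoint. Indeed, if $X_u$ and $X_v$ meet and $u\ne v$, then one of the two nodes, say $u$, lies in the light subtree of the other. This gives $|T(u)|<|X_v|\le s$, a contradiction. The total is therefore $O(N(s+m)H)$. There are no such nodes if $s=0$.

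3. Suppose $|X_v|>s$. We have $|X_v|\le B$ by Lemma 3.3, and rules (b) and (c) each take $O(BH)$ time. So the node costs $O(BH)$. By Lemma 3.2, the total is $O(NBH/(s+1))$.

*Time spent on triples.* Only nodes of the third kind create triples, at most one each. Hence there are $O(N/(s+1))$ triples in all.

A triple travels up a path of unmarked nodes, always from a heavy child to its parent. Let $u$ be the last node of this path. At a node $v$ of the path, the triple costs $O(|X_v|H)$ in Steps 3 and 5. These sets $X_v$ are disjoint subsets of $R_u$, so the triple costs $O(BH)$ over the whole path.

The triple then takes part in at most one call of Merge. The triples of $L_u$ were created at distinct nodes of $R_u$, so this list has length $r\le B$. The share of one triple in the term $rH+r^2$ is thus $O(H+B)$. Altogether, the triples cost $O(NBH/(s+1))$.

*Time at marked nodes.* The remaining work is $O(H^2)$ per marked node. There are $O(N/B)$ marked nodes, and none if $B\ge N$. Adding the contributions gives (4.3). □

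Choosing the parameters gives our main result.

**Theorem 2.** *The LATN Design problem of Section 2 can be solved deterministically in $O(nH)$ space and*

$$O\Big(nH\cdot\min\big\{\,m+n^{1/2},\ \ m+H^{1/3},\ \ H^{1/2},\ \ n\,\big\}\Big)$$

*time. In particular, for fixed $m$ the time is $O(\min\{n^{3/2}H,\ nH^{4/3}\})$.*

Proof: Apply Theorem 1 with the best of the following choices.

| $s$ | $B$ | Time |
|---|---|---|
| $\lceil N^{1/2}\rceil$ | $N$ | $O(NH(m+N^{1/2}))$ |
| $\lceil H^{1/3}\rceil$ | $s^2$ | $O(NH(m+H^{1/3}))$ |
| $0$ | $\lceil H^{1/2}\rceil$ | $O(NH^{3/2})$ |
| $0$ | $N$ | $O(N^2H)$ |

Since $N=O(n)$, this computes $z_0$ within the stated time. Lemma 6.1 gives the space bound and recovers an optimal design in $O(NH\log(2\min\{N,H\}))$ further time, which is dominated by each of the four bounds. □

**Corollary 4.1.** *Suppose that the $*$-product of two tables, with a minimizing index for each finite entry, can be computed in $O(H^\rho)$ time for a constant $\rho>1$. Then the LATN Design problem can be solved in $O(nmH+nH^{(1+\rho)/2})$ time.*

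Proof: Reversing the first argument and the output turns a $\circ$-product into a $*$-product. Take $s=B=\lceil H^{(\rho-1)/2}\rceil$. Every unmarked node then has $|X_v|\le s$, so no triple is created. The unmarked nodes cost $O(N(s+m)H)$ in total, and each of the $O(N/B)$ marked nodes costs $O(H^\rho)$. Lemma 6.1 recovers the design within the stated bound. □

## 5 Solving the Subproblems

Sweep is the tree knapsack method of [5, 8], written so that it starts from an arbitrary table, as in [9]. Enumerate and Merge reduce their tasks to two standard ones: sliding-window minima and lower envelopes of lines.

**Theorem 3.** *Given $z_u$ for all proper descendants $u$ of $v$, the procedures Sweep, Enumerate, Defer and Merge can be implemented within the time bounds stated in Section 4.*

Proof: **Sweep.** Let $\diamond$ denote $*$ or $\circ$. Let $u$ have parent $p$ and children $a',b'$, and put $\lambda'=\lambda+c_{pu}$. By (3.1) and (3.2),

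$$f\diamond A_u^\lambda=(z_u+f)\wedge\Big(F_{pu}+\big((f\diamond e_{d_u}^{\lambda'})\diamond A_{b'}^{\lambda'}\big)\diamond A_{a'}^{\lambda'}\Big).$$

Evaluating the right side takes $O(H)$ operations and one recursive call for each existing child. The total is $O(|T(u)|H)$. The bound for $Q_v$ follows from

$$f\diamond Q_v^\lambda=(f\diamond e_{d_v}^\lambda)\diamond A_b^\lambda.$$

**Enumerate.** By (3.4) and (3.1),

$$W_v\circ f=\bigwedge_{i\in X_v}(g_i\circ\varphi_i)^{\ell(i,v)},\qquad\text{where }\varphi_i=f^{\ell(i,v)}*K^i_{X_v}.$$

Fix $i$. One walk along $P[i,v]$ gives all the distances needed in (3.3). Start from $f^{\ell(i,v)}$ and multiply by the factors in (3.3) one at a time. Use a shift for each node of the path and Sweep for each hanging subtree. The path and these subtrees partition $X_v$, so we obtain $\varphi_i$ in $O(|X_v|H)$ time.

Suppose that $g_i(y)=\sigma+\tau y$ on the interval $\alpha\le y\le\beta$. This interval contributes to $(g_i\circ\varphi_i)(h)$ the value

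$$\sigma+\tau h+\min\{\varphi_i(x)+\tau x:\ \max(0,\alpha-h)\le x\le\beta-h\}.$$

As $h$ decreases, neither end of the window decreases. Keep in a double-ended queue those indices of the window whose values are smaller than all later values in it. The first index gives the minimum, and every index enters and leaves at most once. All $H+1$ minima therefore take $O(H)$ time.

Hence $g_i\circ\varphi_i$ takes $O(mH)$ time. Summing over $i\in X_v$ gives the claimed bound.

**Defer.** Let $v=u_0,u_1,\dots,u_q=o(v)$ be the path through heavy children, so that $q\ge1$ and $u_1=a$. Put $\lambda_t=\ell(v,u_t)$ and compute

$$f_0=W_v,\qquad f_t=F_{u_{t-1}u_t}+f_{t-1}\circ Q_{u_t}^{\lambda_t}\quad(1\le t<q).$$

For $1\le t<q$, equations (3.1) and (3.2) give

$$f_{t-1}\circ A_{u_t}^{\lambda_{t-1}}=(z_{u_t}+f_{t-1})\wedge\big(f_t\circ A_{u_{t+1}}^{\lambda_t}\big).$$

Since $\lambda_0=0$, repeated substitution yields

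$$W_v\circ A_a=\Big(\bigwedge_{t=1}^{q-1}(z_{u_t}+f_{t-1})\Big)\wedge\big(f_{q-1}\circ A_{o(v)}^{\lambda_{q-1}}\big).$$

Return the first bracket as $f'$, together with $f=f_{q-1}$ and $\lambda=\lambda_{q-1}$. If $q=1$, then $f'\equiv\infty$. Sweep computes $f_t$ in $O(|X_{u_t}|H)$ time. The sets $X_{u_t}$ with $t<q$ partition $R_v$, so the total is $O(BH)$.

**Merge.** For $0\le x\le y\le H$, define

$$\Phi_y(x)=\min_{(f,\lambda,\mu)\in L}\big\{f(y)+\mu y+(\lambda-\mu)x\big\}.$$

If $y=h+x$, then $\mu y+(\lambda-\mu)x=\mu h+\lambda x$. Exchanging the two minima shows that entry $h$ of the required table is

$$\min_{0\le x\le H-h}\{A(x)+\Phi_{h+x}(x)\}. \tag{5.1}$$

For fixed $y$, the function $\Phi_y$ is the lower envelope of at most $r$ lines in $x$. Their slopes $\lambda-\mu$ do not depend on $y$, so we sort the triples by slope once, in $O(r^2)$ time.

For each $y$, discard the lines with $f(y)=\infty$, and keep only the lowest line of each slope. The usual stack scan builds the envelope of the remaining sorted lines in $O(r)$ time. One pass evaluates it at $x=0,\dots,y$ in $O(r+H)$ time, and each value is used to update entry $h=y-x$ of (5.1). Over all $y$, this takes $O(H(r+H))$ time. □

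## 6 Solution Recovery and Data Structure

Each finite entry of $U_v$, $W_v$, $E_v$ or the table of a triple is obtained from one entry of one function $g_i$ by additions and choices of a minimum. We store $i$ as the *label* of the entry. Whenever a minimum is taken, we copy the label of a minimizing candidate. In Merge, each line carries the label of $f(y)$. This changes time and space by a constant factor.

If $z_v$ is finite and has label $i$, then

$$z_v=\big(g_i\circ K^i_{T(v)}\big)(0). \tag{6.1}$$

To see this, hold the values $z_u$ and the tables $A_u,Q_u$ fixed, and replace every $g_j$ with $j\ne i$ by $\infty$ in the computation of $U_v$. All identities used in that computation remain valid, so by (3.4) it now gives the right side of (6.1) at $0$. No entry decreases under this replacement. By induction along the computation, every entry with label $i$ keeps its value, because its minimizing candidate does. This proves (6.1).

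**Lemma 6.1.** *If $z_0<\infty$, an optimal design can be recovered after Algorithm 1 in $O(NH\log(2\min\{N,H\}))$ time. Algorithm 1 and the recovery use $O(NH)$ space.*

Proof: Suppose that $k$ is known to be the top of a part, starting with $k=0$. Take the label $i$ of $z_k$ as its center, and assign $P[i,k]$ to the part. Multiply the factors (3.3) of $K^i_{T(k)}$ one at a time, keeping the partial products, and choose a load attaining (6.1). Going backward through the partial products, an $O(H)$ scan per factor finds the demand $h_u$ allotted to each hanging subtree $T(u)$.

We resolve each entry $A_u(h_u)$ by (3.2). If $h_u=0$ and $A_u(0)=z_u$, then $u$ becomes the top of a new part. Otherwise $u$ joins the current part, and an $O(H)$ scan of the stored tables of its children divides $h_u-d_u$ optimally between them. We then continue with those children. The resulting design has cost $z_0$, and all scans and shifts together take $O(NH)$ time.

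It remains to bound the time for the other partial products. Multiplication by a factor $A_u^\lambda$ takes $O(H\min\{|T(u)|,H\})$ time, using the faster of Sweep and a general product. If $u$ is the light child of a node $v\in P[i,k]$, then $T(u)\subseteq X_v$, and we charge this time to $v$.

Let $v_1,\dots,v_q$, from bottom to top, be the nodes of $P[i,k]$ whose heavy child hangs off the path. If $q\ge1$, we begin the product with the factor of the heavy child of $v_q$, which then costs only $O(H)$. For $t<q$, the path descends from $v_{t+1}$ to its light child, so $T(v_t)\subseteq X_{v_{t+1}}$. We charge the factor of the heavy child of $v_t$ to $v_{t+1}$.

The paths of different parts are disjoint, so each node $v$ is charged $O(H\min\{|X_v|,H\})$ in total. By Lemma 3.2,

$$\sum_v\min\{|X_v|,H\}=\sum_{j=0}^{\min\{N,H\}-1}\big|\{v:|X_v|>j\}\big|=O\big(N\log(2\min\{N,H\})\big).$$

This proves the time bound.

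For the space bound, Algorithm 1 stores $O(1)$ tables per node and at most $N$ triples, which are overwritten as they move upward. Sweep needs $O(1)$ tables per level of recursion. Enumerate treats one center at a time, Defer needs only the current $f_t$ and a running minimum, and Merge holds one envelope at a time. The recovery keeps $O(N)$ partial products. □

## 7 Conclusions

For a fixed number of concentrator types, the LATN Design problem can be solved in $O(\min\{n^{3/2}H,\ nH^{4/3}\})$ time. For arbitrary concentrator cost functions it can be solved in $O(nH^{3/2})$ time. The gain has two sources. The centers in a light subtree with many nodes can share one table, and there are few such subtrees. In addition, once the total load is fixed, the cost of a postponed center is linear in the share of that load taken from below, so many centers can be compared through one lower envelope.

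Our results are worst-case bounds, and we report no experiments. The proofs use that variable cable costs are linear and add along paths, so they do not cover the existing cable capacities of the Expansion problem. We leave open whether time near $nH$ is attainable for fixed $m$, and whether $O(n^2H)$ can be improved for unrestricted $m$ and $H$.
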